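\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\p}{\mathbf{p}}
\newcommand{\EG}{\mathbb{E}[G(\mathbf{p})]}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Asymptotically Optimal Massey-Like Inequality on Guessing Entropy by Arithmetic and Geometric Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rioul's improvement of Massey's inequality bounds guessing entropy from below by $2^H/e+1/2$, where $H$ is the Shannon entropy. T\u{a}n\u{a}sescu, Choudary, Rioul and Popescu showed that its coefficients are optimal as $H\to\infty$, when the size of the support is unrestricted. Both facts are proved here by computing the arithmetic and geometric means of one piecewise linear function, with no maximum entropy theorem and no series expansion. The same function gives a refinement for finite distributions with at least two outcomes, which implies the refinement found by those authors.
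\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{et} a secret have a positive descending probability distribution $\p=(p_1,\dots,p_n)$, so that $p_1\geq\dots\geq p_n>0$. Trying its values in this order takes $G(\p)$ guesses, and the mean $\EG=\sum_i ip_i$ is called the guessing entropy. Massey~\cite{massey} compared it with the Shannon entropy $H(\p)=-\sum_i p_i\log_2p_i$ and obtained $\EG\geq 2^{H(\p)-2}+1$ for $H(\p)\geq2$.

Several improvements followed. Popescu and Choudary~\cite{pc}, and then T\u{a}n\u{a}sescu and Popescu~\cite{tp}, added corrections depending on $p_n$. Rioul proved $\EG>2^{H(\p)}/e$ with no condition on the entropy (see~\cite{ches19}), and later~\cite{rioul}
\begin{equation}
    \EG>\frac1e2^{H(\p)}+\frac12.\label{eq:main}
\end{equation}
The main theorem of T\u{a}n\u{a}sescu, Choudary, Rioul and Popescu~\cite[Theorem~1]{source} states that this bound always holds and is the best one of the form $a\cdot b^{H(\p)}+c$ as $H(\p)\to\infty$. For a fixed alphabet size, B\'eguinot and Rioul~\cite{br} have since found the exact lower bound in parametric form.

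The last three works all start by maximizing entropy at a given mean. The proof in~\cite{source} invokes the extremality of the geometric distribution, expands its entropy to find $a,b,c$, and differentiates twice to show that the bound holds everywhere. In~\cite{br}, Gibbs' inequality is applied with a truncated geometric distribution. The shortest earlier proof of~\eqref{eq:main} that we know is Rioul's~\cite{rioul}. He adds uniform noise to $G(\p)$, an idea of Massey, identifies $H(\p)$ with the resulting differential entropy, and invokes the extremality of the exponential density. That argument gives the inequality, and optimality needs a separate calculation.

In this paper we observe that $\EG-1/2$ and $2^{H(\p)}/e$ are \emph{exactly} the arithmetic and geometric means of one function on the unit interval. This gives~\eqref{eq:main} at once. It also gives optimality, because the two means can be brought arbitrarily close. We then recover the finite support refinement of~\cite{source} by shortening the interval, and recall how the bounds are used in side-channel evaluation. Theorem~\ref{thm:main} below is due to~\cite{rioul,source}; our contribution is the proof.

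\section{The Asymptotically Optimal Inequality as an Inequality of Means}
Our tool in this section is the inequality of arithmetic and geometric means (AM--GM). If $f>0$ and $\ln f$ are integrable on an interval $I$ of length $|I|$, then
\begin{equation*}
    \frac1{|I|}\int_I f\;\geq\;\exp\Bigl(\frac1{|I|}\int_I\ln f\Bigr),
\end{equation*}
strictly unless $f$ is constant almost everywhere. To see this, call the left side $A$ and integrate $\ln(f/A)\leq f/A-1$.

\begin{theorem}\label{thm:main}
Every positive descending probability distribution $\p$ satisfies~\eqref{eq:main}. Moreover, let $a,b>0$ and $c\in\mathbb{R}$ be such that $\EG\geq a\cdot b^{H(\p)}+c$ for all such $\p$, of any finite length, with entropy above some threshold. Then $b\leq2$; if $b=2$, then $a\leq1/e$; and if $b=2$ and $a=1/e$, then $c\leq1/2$.
\end{theorem}

\begin{proof}
Let $t_i=p_i+\dots+p_n$ and $t_{n+1}=0$. The intervals $(t_{i+1},t_i]$ have lengths $p_i$ and partition $(0,1]$. Define
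\begin{equation*}
    f(x)=\frac{x}{p_i}\qquad\text{for } t_{i+1}<x\leq t_i.
\end{equation*}
Since $\sum_it_i=\sum_iip_i$, we have
\begin{align}
    \int_0^1f&=\sum_i\Bigl(t_i-\frac{p_i}2\Bigr)=\EG-\frac12,\label{eq:am}\\
    \int_0^1\ln f&=\int_0^1\ln x\,dx-\sum_ip_i\ln p_i=\ln\frac{2^{H(\p)}}e.\label{eq:gm}
\end{align}
So~\eqref{eq:main} is AM--GM for $f$. The order of the $p_i$ was not used.

For optimality, fix $k>0$ and take the distribution with tails $t_i=\bigl(\frac k{k+1}\bigr)^{i-1}$, $1\leq i\leq n$. For $i<n$ we have $p_i=t_i/(k+1)$, so $f$ rises linearly from $k$ to $k+1$ on $(t_{i+1},t_i]$. On $(0,p_n]$ it rises from $0$ to $1$. Hence
\begin{equation*}
    \int_0^1\ln f=(1-p_n)\int_k^{k+1}\ln u\,du-p_n.
\end{equation*}
The last integral exceeds $\ln\sqrt{k(k+1)}$, since the logarithm lies above its chord. As $p_n=t_n\to0$, for $n$ large enough we get
\begin{equation}
    \frac{2^{H(\p)}}e>\sqrt{k(k+1)},\qquad \EG=\sum_it_i<k+1.\label{eq:example}
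\end{equation}
Sorting $\p$ into descending order keeps $H(\p)$ and cannot increase $\EG$. The sorted distribution therefore satisfies
\begin{equation*}
    \EG-\frac{2^{H(\p)}}e-\frac12<k+\frac12-\sqrt{k(k+1)}<\frac1{8k}.
\end{equation*}
Letting $k\to\infty$ gives distributions with $H(\p)\to\infty$ and
\begin{equation*}
    a\cdot b^{H(\p)}+c\leq\frac1e2^{H(\p)}+\frac12+o(1),
\end{equation*}
from which the claims on $b$, $a$ and $c$ follow in turn.
\end{proof}

We end the section with three remarks, none of which is needed for the proof.

\emph{Infinite support.} The proof of~\eqref{eq:main} also applies to a countable distribution with finite $\EG$. The intervals still partition $(0,1]$, and $\ln f$ is integrable because $\ln x\leq\ln f(x)\leq f(x)$.

\emph{Bounds of any shape.} Given $\eta>0$, choose $k$ with $\sqrt{k(k+1)}=2^\eta/e$, and move the sorted distribution of~\eqref{eq:example} along the segment towards $(1,0,\dots,0)$. Its guessing entropy decreases, and by continuity it passes through a positive descending distribution with $H(\p)=\eta$. There the two sides of~\eqref{eq:main} differ by less than
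\begin{equation*}
    k+\frac12-\sqrt{k(k+1)}<\frac1{8\sqrt{k(k+1)}}=\frac e8\,2^{-\eta}.
\end{equation*}
So at entropy $\eta$, no lower bound depending on $H(\p)$ alone can improve on~\eqref{eq:main} by this much.

\emph{Related ideas.} The function $f$ is the reciprocal hazard rate of the noisy variable used in~\cite{rioul}, written in terms of the survival probability $x$. From this viewpoint,~\eqref{eq:gm} is a case of the classical formula giving differential entropy as one minus the mean logarithm of the hazard rate~\cite{mcfadden,teitler}; for entropy in quantile form, see~\cite{ss}. Rao, Chen, Vemuri and Wang~\cite{rao} used a related comparison of a density with its survival function to bound cumulative residual entropy. We have not seen these ideas used to prove Theorem~\ref{thm:main}.

\section{Refinement by the Smallest Probability}
In this section we use the fact that $f$ always rises from $0$ to $1$ on $(0,p_n]$. That piece can be integrated exactly and left out of AM--GM. Write $h$ for the binary entropy function in bits.

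\begin{theorem}\label{thm:finite}
Every positive descending probability distribution $\p\in\mathbb{R}^n$ with $n\geq2$ satisfies
\begin{align*}
    &\EG>\frac{1-p_n}e\,2^{H(\p)/(1-p_n)}+\frac{1+p_n}2\\
    &\quad\geq\sup_{\alpha\in[0,1)}\Bigl(\frac1e2^{H(\p)+\frac{h(\alpha)}{1-\alpha}p_n}+\frac12-\frac\alpha{1-\alpha}p_n\Bigr)\\
    &\quad\geq\frac1e2^{H(\p)}+\frac12.
\end{align*}
\end{theorem}

\begin{proof}
The interval $(0,p_n]$ contributes $p_n/2$ to~\eqref{eq:am} and $-p_n$ to~\eqref{eq:gm}. Thus
\begin{align*}
    \int_{p_n}^1f&=\EG-\frac{1+p_n}2,\\
    \int_{p_n}^1\ln f&=H(\p)\ln2-(1-p_n),
\end{align*}
and the first inequality is AM--GM on $(p_n,1]$.

For the second, put $k=\alpha/(1-\alpha)$ and $y=h(\alpha)/(1-\alpha)$. With $0\ln0=0$,
\begin{equation*}
    y\ln2=(k+1)\ln(k+1)-k\ln k=1+\int_k^{k+1}\ln u\,du,
\end{equation*}
so AM--GM on $(k,k+1]$ gives $2^y/e\leq k+1/2$. By convexity of $x\mapsto2^x$, it follows that
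\begin{equation*}
    \frac1e2^{H(\p)+p_ny}\leq\frac{1-p_n}e\,2^{H(\p)/(1-p_n)}+p_n\Bigl(k+\frac12\Bigr).
\end{equation*}
Now add $1/2-kp_n$ to both sides. The third inequality is the choice $\alpha=0$.
\end{proof}

The refinement in~\cite[Theorem~2]{source} is the supremum above restricted to $\alpha\leq1/2$. It is obtained there for $H(\p)\geq1$ by repeatedly splitting the last probability and passing to a limit.\footnote{In the preprint, the case $\alpha=1/2$ is printed with exponent $H(\p)+\frac12p_n$. Substitution gives $H(\p)+2p_n$.}

\section{Application to Side-Channel Evaluation}
Bounds of this kind are useful because the Shannon entropy of a long key can be computed when its guessing entropy is out of reach~\cite{ches17,source}. Suppose that an attack outputs a product distribution $\p=\mathbf{P}_1\otimes\dots\otimes\mathbf{P}_m$ over $m$ subkeys, with impossible values discarded and at least two keys remaining. Then $H(\p)=\sum_jH(\mathbf{P}_j)$, and the smallest probability is $\prod_j\min\mathbf{P}_j$. Both~\eqref{eq:main} and the first bound of Theorem~\ref{thm:finite} can therefore be evaluated from the subkey lists, without sorting the full keys or optimizing over $\alpha$. We report no new experiments, and refer to~\cite{source} for evaluations on AES traces.

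\section{Conclusion}
The asymptotically optimal Massey-like inequality is the AM--GM inequality for the piecewise linear function $x/p_i$. Its coefficients are optimal because, for geometric tails, this function stays between $k$ and $k+1$ outside an arbitrarily short interval. Applying AM--GM on $(p_n,1]$ instead of $(0,1]$ gives, for $n\geq2$, a closed-form bound that implies the finite support refinement of~\cite{source}.

\end{document}
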